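\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pb}{\mathbb P}
\newcommand{\toP}{\xrightarrow{\mathbb P}}
\newcommand{\KL}{\operatorname{KL}}

\title{The price of exchangeability under Heaps' law:\\ When the strength parameter is not enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a sequence whose number of distinct values $K_n$ obeys Heaps' law with exponent $\gamma\in(0,1)$, and whose normalized frequency spectrum converges to a law $p$, faster than $1/\log n$ in a weighted norm. Ascolani, Beraha and Favaro showed how the Ewens--Pitman likelihood uses its strength parameter to absorb a mismatch between $\gamma$ and $p$. We determine how much log-likelihood is still lost. A single prediction rule beats every exchangeable partition law, even one chosen after seeing the data, by at least $\{I(\gamma,p)-o_p(1)\}K_n$. The constant $I$ is explicit and vanishes only at the Sibuya law of index $\gamma$. Whenever it is finite, we construct a sequence on which no rule gains more to first order. For a Sibuya spectrum of index $\alpha\ne\gamma$, the gain exceeds $K_n(\log n\log\log n)^{(1-\alpha)/\alpha}$ by a diverging factor, which can diverge arbitrarily slowly. We also extend Schweinsberg's theorem, that Heaps' law forces a Sibuya spectrum, from exchangeable sequences to those whose log-likelihood ratio to exchangeable laws is at most $o_p(K_n)$; the extension fails at $\varepsilon K_n$. Finally, for a corpus with limiting spectrum $p$ and $1\ll K_n\ll n$, we show that $I$ is the large deviation rate for a random shuffle to display $(\gamma,p)$ along its prefixes.
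\end{abstract}

\section{Introduction}
\subsection{Background and motivations}

In an exchangeable random partition of the integers, the growth of the number of blocks dictates the proportions of small blocks. If the former is regularly varying with index $\gamma\in(0,1)$, the latter converge to the Sibuya law $q_\gamma$. For independent sampling this goes back to \citet{karlin}, see also \citet{ghp}, and the general statement is Theorem 2 of \citet{schweinsberg}. Likelihood inference for the Ewens--Pitman (EP) model, with discount $\alpha$ and strength $\theta$, was first analysed in settings where this relation holds \citep{balocchi,franssen,koriyama}.

\citet{abf} let the exponent $\gamma$ and the limiting spectrum $p$ vary separately. They prove that the fitted discount tends to a number $\alpha^*$ determined by $p$, and they find two new regimes: the fitted strength grows polynomially if $\alpha^*<\gamma$, and tends to $-\alpha^*$ if $\alpha^*>\gamma$. They then propose the scaled EP model, with $\theta=\lambda n^\beta$. It is exchangeable at each sample size but not projective, like the models of \citet{miller}, \citet{zhou} and \citet{beraha}, whereas \citet{dct} retain projectivity and abandon exchangeability. \citet{abf} leave open how to predict in the new regimes, and ask for a wider class of models containing the exchangeable case.

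How well can data in these regimes be described by improving an exchangeable model, with a growing strength or in any other way? Schweinsberg's theorem says that such data are not exactly exchangeable. It gives no measure of the discrepancy, and it does not apply to models that change with $n$. We are not aware of an earlier quantitative bound in terms of $\gamma$ and $p$.

\subsection{Preview of our contributions}

We compare sequential prediction with the best exchangeable law in hindsight. Under the assumptions of \citet{abf}, imposed on a single sequence, Theorem \ref{thm:main} gives one prediction rule that gains at least $I(\gamma,p)$ per block in log-likelihood, asymptotically. This constant is positive throughout both new regimes, and it is optimal for every pair $(\gamma,p)$ at which it is finite. It is infinite for the pairs produced by the scaled EP model, and Theorem \ref{thm:sibuya} gives the sharp order of the guaranteed gain in that case.

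Section \ref{sec:rigidity} finds how much non-exchangeability Schweinsberg's theorem tolerates: a log-likelihood ratio of $o_p(K_n)$, and no fixed multiple of $K_n$. Section \ref{sec:shuffle} treats randomly permuted data, which \citet{abf} use in their experiments. The prefixes of such data follow either new regime only with exponentially small probability.

Several of our tools are borrowed. Bounding an exchangeable probability by counting partitions with the same spectrum is standard in the compression of patterns \citep{osz}. \citet{ramdas} test exchangeability of binary sequences by dividing a mixture likelihood by a maximized one. The leave-one-out identity in Lemma \ref{lem:backward} is the one behind the estimator of \citet{good}. Our examples observe birth processes at an exponential age, an idea due to \citet{yule}.

\section{The likelihood lost by exchangeable models}\label{sec:main}
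\subsection{A sharp lower bound}

Let $X_1,X_2,\ldots$ be a random sequence, with arbitrary dependence, and let $\Pi_n$ be the partition of $[n]=\{1,\ldots,n\}$ given by ties among its first $n$ terms. It has $K_n$ blocks, of which $M_{r,n}$ have size $r$. A bar denotes a tail sum, so that $\bar M_{r,n}=\sum_{s\ge r}M_{s,n}$ and $\bar p_r=\sum_{s\ge r}p_s$. The assumptions of \citet{abf} are as follows.
\begin{itemize}
\item[\textbf{(A)}] $K_n/\{n^\gamma\ell(n)\}\toP C$, where $\gamma\in(0,1)$, $\ell$ is slowly varying and $C\in(0,\infty)$ may be random.
\item[\textbf{(B)}] For a law $p$ on the positive integers with $p_1<1$ and $\sum_rp_r\log r<\infty$,
\[
e_n:=\sum_{r\ge2}\left|\frac{M_{r,n}}{K_n}-p_r\right|\log r=o_p(1/\log n).
\]
\end{itemize}
In particular $M_{r,n}/K_n\toP p_r$ for all $r\ge1$. Those authors also allow triangular arrays. Since we study prediction, our samples are always the prefixes of one sequence, except in Section \ref{sec:shuffle}. The limit $\alpha^*$ of the fitted discount is the unique root in $(0,1)$ of
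\begin{equation}\label{eq:astar}
\frac1{\alpha^*}=\sum_{r\ge1}\frac{\bar p_{r+1}}{r-\alpha^*}.
\end{equation}
The Sibuya law $q_\alpha(r)=\alpha\Gamma(r-\alpha)/\{r!\,\Gamma(1-\alpha)\}$ satisfies
\begin{equation}\label{eq:sibuya}
rq_\alpha(r)=\alpha\bar q_\alpha(r)\quad(r\ge1),\qquad \bar q_\alpha(r)\sim r^{-\alpha}/\Gamma(1-\alpha),
\end{equation}
and the first relation characterizes it.

A \emph{prediction rule} specifies, for each partition of $[t]$, the probabilities that $t+1$ joins each block or starts a new one. Equivalently, it is a law $Q$ on partitions of $\mathbb N$, and we write $Q(\Pi_n)$ for the probability it gives to the observed partition of $[n]$. The number of partitions of $[n]$ with the spectrum of $\Pi_n$ is
\[
\Omega_n=\frac{n!}{\prod_r(r!)^{M_{r,n}}M_{r,n}!}.
\]
An exchangeable law makes them equally likely. The gain of $Q$ over the best exchangeable law on partitions of $[n]$ is therefore
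\begin{equation}\label{eq:gain}
\Delta_n(Q)=\log Q(\Pi_n)-\max_{P^0\text{ exchangeable}}\log P^0(\Pi_n)=\log\{Q(\Pi_n)\Omega_n\}.
\end{equation}
The maximum covers the fitted EP model, the scaled EP model, and every other size-dependent exchangeable model.

For $a,b\ge0$ put
\begin{equation}\label{eq:d}
d(a,b)=\sup_{h\in\mathbb R}\{ha-(e^h-1)b\}=a\log\frac ab-a+b\ \ge0,
\end{equation}
where $d(0,b)=b$, and $d(a,0)=\infty$ if $a>0$. Define
\begin{equation}\label{eq:I}
I(\gamma,p)=\sum_{r\ge1}d\left(\bar p_r,\frac{rp_r}{\gamma}\right)\in[0,\infty].
\end{equation}
For $c\le\infty$, we write $Y_n\ge c-o_p(1)$ if $\Pb(Y_n>c')\to1$ for all $c'<c$. The notation $Y_n\le c+o_p(1)$ is analogous.

\begin{theorem}\label{thm:main}
There is a prediction rule $Q^*$, depending on no parameters, for which the following hold.
\begin{enumerate}
\item Every sequence satisfying (A) and (B) has $\Delta_n(Q^*)/K_n\ge I(\gamma,p)-o_p(1)$.
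\item For $\gamma$ and $p$ as in (A) and (B), $I(\gamma,p)=0$ if and only if $p=q_\gamma$, and
\begin{equation}\label{eq:regimes}
I(\gamma,p)\ge\frac{\alpha^*}{\gamma}-1-\log\frac{\alpha^*}{\gamma}.
\end{equation}
\item Let $\gamma\in(0,1)$ and let $p$ be any law with $p_1<1$ and $I(\gamma,p)<\infty$. There is a sequence satisfying (A), with $\ell=1$, and (B), such that every prediction rule $Q$ has $\Delta_n(Q)/K_n\le I(\gamma,p)+o_p(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof is in Appendices \ref{app:lower} and \ref{app:examples}. The idea is that $\bar M_{r,t}$ increases exactly when observation $t$ is the $r$th occurrence of its value. Under (A) and (B), this happens at average rate $\gamma\bar p_rK_t/t$. Exchangeability requires the rate $rM_{r,t}/t\approx rp_rK_t/t$. Formula \eqref{eq:I} accumulates the Poisson relative entropy between the two rates. The rule $Q^*$ is a countable mixture of EP rules whose weights are modified at finitely many block sizes.
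\end{remark}

In the regime $\alpha^*<\gamma$, the strength parameter recovers a vanishing fraction of this loss. Theorem 1 of \citet{abf} gives $\hat\alpha_n\toP\alpha^*$, $\hat\theta_n\toP\infty$ and $\hat\theta_n=o_p(K_n)$. Replacing $(\hat\alpha_n,0)$ by $(\hat\alpha_n,\hat\theta_n)$ thus raises the EP log-likelihood by at most
\[
\sum_{i<K_n}\log\{1+\hat\theta_n/(i\hat\alpha_n)\}=o_p(K_n),
\]
while the remaining loss is at least of order $K_n$ by \eqref{eq:regimes}. When $p=q_\gamma$, point 1 says that $Q^*$ loses nothing to exchangeable models at order $K_n$.

The quadratic behaviour of \eqref{eq:regimes} near $\alpha^*=\gamma$ cannot be improved. For $a\in(0,1)$, change only the proportion of singletons in the Sibuya law:
\begin{equation}\label{eq:pa}
p^a_1=a,\qquad p^a_r=\frac{1-a}{1-\gamma}\,q_\gamma(r)\quad(r\ge2).
\end{equation}
By \eqref{eq:sibuya}, $I(\gamma,p^a)=d(1,a/\gamma)$. We check in Appendix \ref{app:lower} that $\alpha^*-\gamma$ has the same sign and order as $a-\gamma$.

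\subsection{Sibuya spectra and the scaled Ewens--Pitman model}

Both the scaled EP model and the generalized gamma model of \citet{dct} satisfy (A) and (B) with $p=q_\alpha$ and $\alpha<\gamma$ \citep[Appendices B and C]{abf}. For such limits every block size contributes to the loss, and $I(\gamma,q_\alpha)=d(1,\alpha/\gamma)\sum_r\bar q_\alpha(r)=\infty$. The next result identifies the correct scale.

\begin{theorem}\label{thm:sibuya}
Let $\alpha,\gamma\in(0,1)$ be distinct, and put $\rho_n=(\log n\log\log n)^{(1-\alpha)/\alpha}$.
\begin{enumerate}
\item Every sequence satisfying (A) and (B) with $p=q_\alpha$ has $\Delta_n(Q^*)/(K_n\rho_n)\toP\infty$.
\item For every deterministic $\omega_n\to\infty$, there is such a sequence, with $\ell=1$, on which every prediction rule $Q$ has $\Pb\{\Delta_n(Q)\le\omega_nK_n\rho_n\}\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rate in (B) fixes the shape of the spectrum up to sizes $R$ of order $(\log n\log\log n)^{1/\alpha}$, and these sizes contribute order $K_nR^{1-\alpha}$. In the example for point 2, a block switches to exchangeable growth once it is somewhat larger than $R$. The proofs are again in Appendices \ref{app:lower} and \ref{app:examples}.
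\end{remark}

\section{Rigidity under approximate exchangeability}\label{sec:rigidity}

We now drop (B) and ask when (A) alone forces the spectrum to converge. Write $P$ for the true law of the partition.

\begin{theorem}\label{thm:rigidity}
Suppose that (A) holds, and that there are exchangeable laws $P^0_n$ on partitions of $[n]$, not necessarily projective, such that
\begin{equation}\label{eq:close}
\frac1{K_n}\log\frac{P(\Pi_n)}{P_n^0(\Pi_n)}\le\varepsilon+o_p(1)
\end{equation}
with $\varepsilon=0$. Then $M_{r,n}/K_n\toP q_\gamma(r)$ for every $r$.

In contrast, for every $\gamma\in(0,1)$ and $\varepsilon>0$, there are sequences satisfying (A), (B) and \eqref{eq:close} with $\alpha^*<\gamma$, and others with $\alpha^*>\gamma$. In these examples $P_n^0$ is the EP law with parameters $(\gamma,0)$.
\end{theorem}

Theorem 2 of \citet{schweinsberg} is the case in which $P$ is itself exchangeable and $C$ is constant. His proof analyses the asymptotic block frequencies. Ours, in Appendix \ref{app:backward}, works with finite samples and proceeds by induction on $r$.

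A sufficient condition for \eqref{eq:close} with $\varepsilon=0$ is that the Kullback--Leibler divergence of the law of $\Pi_n$ from $P_n^0$ be $o\{n^\gamma\ell(n)\}$. This follows from Markov's inequality, since the negative part of a log-likelihood ratio has mean at most one.

\section{Randomly permuted data}\label{sec:shuffle}

For each $n$, fix a corpus of $n$ observations and put it in uniformly random order. Let $\bar M_{r,t}$ refer to its first $t$ observations, and consider the event
\[
F_n(\delta)=\left\{\left|\frac{\bar M_{r,t}}{K_n}-\bar p_r\Big(\frac tn\Big)^\gamma\right|\le\delta\ \text{ for all }r\ge1\text{ and }t\le n\right\}.
\]
It says that the prefixes obey Heaps' law with exponent $\gamma$ and keep the spectrum $p$, up to an error $\delta$.

\begin{theorem}\label{thm:shuffle}
Let $\gamma\in(0,1)$. Suppose the corpora satisfy $K_n\to\infty$, $K_n/n\to0$ and $M_{r,n}/K_n\to p_r$ for all $r$, where $p$ is a probability law. Then
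\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{\log\Pb\{F_n(\delta)\}}{K_n}
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{\log\Pb\{F_n(\delta)\}}{K_n}=-I(\gamma,p).
\]
\end{theorem}

The proof is in Appendix \ref{app:backward}. The increasing trajectories of $\hat\theta_n$ in Figure 1 of \citet{abf} are computed after random permutations of the data. By Theorem \ref{thm:shuffle} and \eqref{eq:regimes}, a constant Heaps exponent and a stable spectrum with $\alpha^*\ne\gamma$ are exponentially unlikely along such prefixes. This does not question the reported growth, but it shows that evidence for the two new regimes should be sought in the original order of the observations.

\section{Discussion}

For a single sequence satisfying (A) and (B) with $p\ne q_\gamma$, giving up projectivity is not enough. Any model that remains exchangeable at each sample size loses at least order $K_n$ to a projective rule that uses the order of arrival. The same rule gives a sequential test. For an exchangeable sequence, $\Pb\{\sup_n\Delta_n(Q^*)\ge y\}\le e^{-y}$ by the supermartingale argument in Lemma \ref{lem:transfer}, and Theorems \ref{thm:main} and \ref{thm:sibuya} give the best growth that can be guaranteed under (A) and (B).

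Two limitations remain. The mixture $Q^*$ is designed for the proof, and we have not studied its computation or finite-sample behaviour. Also, sharpness refers to the whole class defined by (A) and (B). Our extremal sequences contain a block of positive frequency, and the loss may be much larger for a particular model.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:sibuya}}\label{app:lower}

The argument has three steps.
\begin{enumerate}
\item Compare an EP rule with the best exchangeable law (Lemma \ref{lem:ep}).
\item Bound the gain from modifying its weights, for every partition (inequality \eqref{eq:master}).
\item Optimize the modification and identify the net gain (Lemma \ref{lem:identity}).
\end{enumerate}
Assumptions (A) and (B) hold only in probability, so we use monotonicity to control sums over time.

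\begin{lemma}\label{lem:riemann}
Let $Y_{n,1}\le\cdots\le Y_{n,n}$ be random variables with $Y_{n,\lfloor vn\rfloor}\toP yv^\gamma$ for each $v\in(0,1]$, where $y$ is a constant. Fix $u\in(0,1)$ and put $m=\lfloor un\rfloor$. Then
\[
Y_{n,n}-Y_{n,m}\toP y(1-u^\gamma),\qquad \sum_{t=m}^{n-1}\frac{Y_{n,t}}t\toP\frac y\gamma(1-u^\gamma),
\]
and likewise for the sum over $m<t\le n$. Under (A), the hypothesis holds for $Y_{n,t}=\bar M_{r,t}/K_n$ whenever $\bar M_{r,n}/K_n\toP y$.
\end{lemma}

\begin{proof}
Take a finite grid in $[u,1]$ and bound $Y_{n,t}$ by its values at the neighbouring grid points. The resulting bounds on the sum converge in probability, and both limits approach $\int_u^1yv^{\gamma-1}dv$ as the mesh tends to zero. The last claim holds because (A) implies $K_{\lfloor vn\rfloor}/K_n\toP v^\gamma$.
\end{proof}

For $\sigma\in(0,1)$, let $Q_\sigma$ be the EP law with parameters $(\sigma,0)$. After $t\ge1$ observations, it opens a new block with probability $\sigma K_t/t$ and joins a given block of size $r$ with probability $(r-\sigma)/t$ \citep[Chapter 3]{pitman}. Since $|\log q_\sigma(r)|=O\{\log(1+r)\}$, the divergence $\KL(p\|q_\sigma)=\sum_rp_r\log\{p_r/q_\sigma(r)\}$ and the entropy of $p$ are finite for $p$ as in (B).

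\begin{lemma}\label{lem:ep}
Under (A) and (B), $\Delta_n(Q_\sigma)/K_n\ge-\KL(p\|q_\sigma)-o_p(1)$.
\end{lemma}

\begin{proof}
Multiplying the predictive probabilities gives
\[
Q_\sigma(\Pi_n)\Omega_n=\frac{n}{\sigma K_n}\cdot\frac{K_n!}{\prod_rM_{r,n}!}\cdot\prod_rq_\sigma(r)^{M_{r,n}}.
\]
The first factor is at least one. For fixed $R$, the second is at least $K_n!/(\bar M_{R+1,n}!\prod_{r\le R}M_{r,n}!)$. By Stirling's formula, its logarithm divided by $K_n$ is at least $-\sum_{r\le R}p_r\log p_r-o_p(1)$. By (B), the logarithm of the third factor divided by $K_n$ tends to $\sum_rp_r\log q_\sigma(r)$. Let $R\to\infty$.
\end{proof}

In the rest of this section $\sigma=1/2$. Put
\[
U_{1,t}=\sigma K_t,\qquad U_{r,t}=(r-1-\sigma)M_{r-1,t}\quad(r\ge2).
\]
Under $Q_\sigma$, observation $t+1$ brings its block to size $r$ with probability $U_{r,t}/t$. Under (B), $U_{r,t}/K_t\toP u_r$, where $u_1=\sigma$ and $u_r=(r-1-\sigma)p_{r-1}$ for $r\ge2$.

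Take $m,R\ge1$ and $h\in\mathbb Q^R$, and set $h_r=0$ for $r>R$. The rule $Q_{m,h}$ follows $Q_\sigma$ for the first $m$ observations. Afterwards it multiplies the $Q_\sigma$-probability of each move that brings a block to size $r$ by $e^{h_r}$, and divides by the normalizing constant $1+\sum_r(e^{h_r}-1)U_{r,t}/t$. Fix a strictly positive probability mass function $\varpi$ on $\mathbb Q$, and define
\[
Q^*=\sum_{m,R\ge1}\ \sum_{h\in\mathbb Q^R}\frac{2^{-R}\prod_{r\le R}\varpi(h_r)}{m(m+1)}\,Q_{m,h}.
\]
Exactly $\bar M_{r,n}-\bar M_{r,m}$ of the observations $m+1,\ldots,n$ bring a block to size $r$. Keeping one term of the mixture and using $\log(1+x)\le x$, we obtain for all $m<n$
\begin{equation}\label{eq:master}
\begin{aligned}
\Delta_n(Q^*)\ge{}&\Delta_n(Q_\sigma)-2\log n-\sum_{r\le R}\log\frac2{\varpi(h_r)}\\
&+\sum_{r\le R}\left\{h_r(\bar M_{r,n}-\bar M_{r,m})-(e^{h_r}-1)\sum_{t=m}^{n-1}\frac{U_{r,t}}t\right\}.
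\end{aligned}
\end{equation}

\begin{lemma}\label{lem:identity}
If $\sum_rp_r\log r<\infty$, then $\sum_rd(\bar p_r,u_r/\gamma)=I(\gamma,p)+\KL(p\|q_\sigma)$.
\end{lemma}

\begin{proof}
If $p_r=0<\bar p_r$ for some $r$, then $u_{r+1}=0<\bar p_{r+1}$ and both sides are infinite. Otherwise the support of $p$ is an interval starting at $1$. Let $R$ belong to it, and put $\lambda_r=\log\{p_r/q_\sigma(r)\}$ and $\lambda_0=0$. Since $\log(rp_r/u_r)=\lambda_r-\lambda_{r-1}$, summation by parts gives
\[
\sum_{r\le R}\bar p_r\log\frac{rp_r}{u_r}=\sum_{r\le R}p_r\lambda_r+\bar p_{R+1}\lambda_R.
\]
Moreover $\sum_{r\le R+1}u_r-\sum_{r\le R}rp_r=\sigma\bar p_{R+1}$. These two identities yield
\[
\sum_{r\le R+1}d\Big(\bar p_r,\frac{u_r}\gamma\Big)
=\sum_{r\le R}\Big\{d\Big(\bar p_r,\frac{rp_r}\gamma\Big)+p_r\lambda_r\Big\}
+\bar p_{R+1}\Big\{\log\frac{\gamma\bar p_{R+1}}{(R-\sigma)q_\sigma(R)}-1+\frac\sigma\gamma\Big\}.
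\]
If the support is finite, take $R$ to be its maximum; the last term is then zero. If it is infinite, the last term vanishes as $R\to\infty$, because $\bar p_{R+1}\log R\to0$ and $\bar p_{R+1}\log\bar p_{R+1}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, points 1 and 2]
Fix $R$, $h$ and $u\in(0,1)$, and use \eqref{eq:master} with $m=\lfloor un\rfloor$. By (A), $\log n=o_p(K_n)$. Writing $M_{r,t}=\bar M_{r,t}-\bar M_{r+1,t}$ and applying Lemmas \ref{lem:riemann} and \ref{lem:ep}, we get
\[
\frac{\Delta_n(Q^*)}{K_n}\ge(1-u^\gamma)\sum_{r\le R}\Big\{h_r\bar p_r-(e^{h_r}-1)\frac{u_r}\gamma\Big\}-\KL(p\|q_\sigma)-o_p(1).
\]
Take the supremum over $u$, $h$ and $R$. Point 1 follows from \eqref{eq:d} and Lemma \ref{lem:identity}.

Next, $I(\gamma,p)=0$ exactly when $rp_r=\gamma\bar p_r$ for all $r$, that is, when $p=q_\gamma$. To prove \eqref{eq:regimes}, set $c_r=(1-\alpha^*)/(r-\alpha^*)\in(0,1]$ and $\Sigma=\sum_rc_r\bar p_r\in[1,\infty)$. By \eqref{eq:astar},
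\[
\sum_r\frac{rp_r-\alpha^*\bar p_r}{r-\alpha^*}=\sum_rp_r-\alpha^*\sum_r\frac{\bar p_{r+1}}{r-\alpha^*}=0,
\]
so $\sum_rc_rrp_r=\alpha^*\Sigma$. The log-sum inequality now gives
\[
I(\gamma,p)\ge\sum_rc_r\,d(\bar p_r,rp_r/\gamma)\ge d(\Sigma,\alpha^*\Sigma/\gamma)=\Sigma\,d(1,\alpha^*/\gamma)\ge d(1,\alpha^*/\gamma).\qedhere
\]
\end{proof}

For the law $p^a$ in \eqref{eq:pa}, the identity $\sum_rc_rrp_r=\alpha^*\Sigma$ becomes
\begin{equation}\label{eq:sign}
\alpha^*-\gamma=\frac{a-\gamma}{\Sigma},\qquad 1\le\Sigma\le1+\sum_{r\ge2}\frac{\bar q_\gamma(r)}{(1-\gamma)(r-1)}<\infty,
\end{equation}
which proves the claim made after \eqref{eq:pa}.

\begin{proof}[Proof of Theorem \ref{thm:sibuya}, point 1]
Fix $a>0$. Let $R=\lfloor(a\log n\log\log n)^{1/\alpha}\rfloor$ and $S=\sum_{r\le R}\bar q_\alpha(r)$. By \eqref{eq:sibuya},
\begin{equation}\label{eq:S}
S\sim\frac{a^{(1-\alpha)/\alpha}\rho_n}{\Gamma(2-\alpha)},\qquad R\bar q_\alpha(R)\sim(1-\alpha)S,\qquad\frac R{\log R\,\log n}=O(S).
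\end{equation}
Both
\[
Y_t=\sum_{r\le R}\bar M_{r,t}=\sum_r\min(r,R)M_{r,t}\qquad\text{and}\qquad Y'_t=R\bar M_{R,t}
\]
are nondecreasing in $t$. For $R\ge4$ and $r\ge2$ we have $\min(r,R)\le R\log r/\log R$, and also $|M_{1,t}/K_t-q_\alpha(1)|\le e_t/\log2$. Hence $|Y_t/K_t-S|$ and $|Y'_t/K_t-R\bar q_\alpha(R)|$ are both at most $2e_tR/\log R$. At $t=\lfloor vn\rfloor$ this is $o_p(S)$, by (B) and \eqref{eq:S}. Thus Lemma \ref{lem:riemann} applies to $Y_t/(K_nS)$ with $y=1$, and to $Y'_t/(K_nS)$ with $y=1-\alpha$.

Now use \eqref{eq:master} with $m=\lfloor n/2\rfloor$ and $h_1=\cdots=h_R=c$, a fixed rational. Its first line is at least $-O_p(K_n)$ by Lemma \ref{lem:ep}. Since $\sum_{r\le R}U_{r,t}=Y_t-(1-\sigma/R)Y'_t$, we obtain
\[
\frac{\Delta_n(Q^*)}{K_nS}\ge(1-2^{-\gamma})\Big\{c-(e^c-1)\frac\alpha\gamma\Big\}-o_p(1).
\]
As $\alpha\ne\gamma$, some $c$ that does not depend on $a$ makes the constant positive. Since $a$ is arbitrary, \eqref{eq:S} completes the proof.
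\end{proof}

\section{Construction of the extremal sequences}\label{app:examples}

We build the sequences in continuous time, compare them with exchangeable ones, and then return to discrete time.

\subsection{Growth schemes}

In a \emph{growth scheme}, blocks of size one are born at the points of a Poisson process with mean $t^\gamma$ on $(0,t]$. They grow independently: a block born at $s$, with size $r$ at time $t$, gains an element at rate $w(s,r)/t$. One further \emph{background block} receives elements at the points of an independent Poisson process of rate one. We use only rates for which all blocks stay finite. Numbering the elements in order of arrival defines $(\Pi_n)$. Let $N(t)$ be the number of arrivals by time $t$, and $T_n$ the time of the $n$th.

A \emph{typical block} at time $t$ has birth time $s=te^{-\zeta}$, where the logarithmic age $\zeta$ is exponential with rate $\gamma$. In logarithmic time, its size is a pure birth chain with rates $w(s,r)$. Apart from the background, the configuration on $[0,t]$ consists of a Poisson$(t^\gamma)$ number of independent typical blocks.

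Call a law on configurations on $[0,t]$ \emph{uniform} if, given the block sizes, all arrival times are independent and uniform on $[0,t]$. Under such a law, given $N(t)=N$, the partition $\Pi_N$ is exchangeable.

\begin{lemma}\label{lem:transfer}
Suppose that, for each $t$, the law of a growth scheme on $[0,t]$ has density $e^{\Lambda_t}$ with respect to a uniform law $\Pb_t^0$, and that $E\Lambda_t^+=O(t^\kappa)$ for some $\kappa\in(0,1)$. Then
\begin{enumerate}
\item $N(t)/t\to W$ and $T_n/n\to1/W$ almost surely, for a random $W\in[1,\infty)$;
\item for every prediction rule $Q$ and all $x,y>0$,
\[
\Pb\Big\{\max_{n\le N(t)}\Delta_n(Q)>x+y\Big\}\le\Pb(\Lambda_t>x)+e^{-y}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Any event $F$ determined by the configuration on $[0,t]$ satisfies
\begin{equation}\label{eq:change}
\Pb(F)\le\Pb(\Lambda_t>x)+e^x\Pb_t^0(F).
\end{equation}
Put $\eta=(1-\kappa)/4$, and let $F_t$ be the event that $N(t)\ge t/2$ and $\sup_{s\le t}|N(s)/N(t)-s/t|>t^{-\eta}$. The empirical distribution function of $N$ independent uniform variables has uniform error above $z$ with probability at most $2e^{-2Nz^2}$ \citep{massart}. Hence $\Pb^0_t(F_t)\le2\exp(-t^{1-2\eta})$. Taking $x=t^{1-2\eta}/2$ in \eqref{eq:change} and using Markov's inequality gives $\Pb(F_t)=O(t^{-2\eta})$.

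The background block ensures $\liminf N(t)/t\ge1$. By the Borel--Cantelli lemma, almost surely
\[
\frac{N(s)}s=\frac{N(2^j)}{2^j}\{1+O(2^{-j\eta})\}\qquad\text{uniformly for }s\in[2^{j-1},2^j].
\]
The errors are summable in $j$, which proves point 1.

For point 2, condition $\Pb^0_t$ on $N(t)=N$, and let $P^0$ be the resulting law of $\Pi_N$. Its restrictions to $[n]$ are exchangeable, so $e^{\Delta_n(Q)}\le Q(\Pi_n)/P^0(\Pi_n)$ for $n\le N$. Under $P^0$ this ratio is a nonnegative supermartingale starting at one. It therefore exceeds $e^{x+y}$ at some time with probability at most $e^{-x-y}$. Apply \eqref{eq:change}.
\end{proof}

The next lemma verifies (A) and (B). Its truncation and normalization steps follow Appendix B of \citet{abf}.

\begin{lemma}\label{lem:AB}
In the setting of Lemma \ref{lem:transfer}, let $\tilde p(t)$ be the law of the size of a typical block at time $t$. Let $p$ be a law with $p_1<1$ and $\bar p_r=O(r^{-b})$ for some $b>0$. If
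\[
D(t):=\sum_r|\tilde p_r(t)-p_r|\log(1+r)=o(1/\log t),
\]
then $K_n/T_n^\gamma\toP1$, (A) holds with $\ell=1$, and (B) holds.
\end{lemma}

\begin{proof}
Let $M_r(t)$ count the blocks of size $r$ at time $t$, excluding the background. The times at which blocks reach size $r$ form a Poisson process with counting function $\bar M_r(t)$. Doob's inequality gives
\[
E\sup_{t\le2n}|\bar M_r(t)-E\bar M_r(t)|\le2(2n)^{\gamma/2}.
\]
With $R=\lfloor n^{\gamma/4}\rfloor$, it follows that
\[
\sup_{t\le2n}\sum_{r\le R}|M_r(t)-t^\gamma\tilde p_r(t)|\log(1+r)=O_p(n^{3\gamma/4}\log n).
\]
The sum $\sum_{r>R}M_r(t)\log(1+r)$ and its mean are nondecreasing in $t$. At $t=2n$ the mean is at most
\[
(2n)^\gamma\Big\{D(2n)+\sum_{r>R}p_r\log(1+r)\Big\}=o(n^\gamma/\log n).
\]
Consequently, for each $a\in(0,1)$,
\[
\sup_{an\le t\le2n}\sum_r|t^{-\gamma}M_r(t)-p_r|\log(1+r)=o_p(1/\log n).
\]
Since $T_n/n\to1/W\in(0,1]$ and $a$ is arbitrary, we may evaluate the sum at $t=T_n$. Including the background changes it by at most $T_n^{-\gamma}\log(1+n)$. Thus
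\[
\sum_r|T_n^{-\gamma}M_{r,n}-p_r|\log(1+r)=o_p(1/\log n).
\]
In particular $K_n/T_n^\gamma=1+o_p(1/\log n)$, which gives (A) with $C=W^{-\gamma}$. Because $\sum_rp_r\log(1+r)<\infty$, we can then replace $T_n^\gamma$ by $K_n$ in the last display, which gives (B).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, point 3}\label{app:selfsimilar}

Write $I=I(\gamma,p)<\infty$. Then $p_r>0$ whenever $\bar p_r>0$.

We first check that $p$ has a polynomial tail. Let $S_R=\sum_{r\le R}\bar p_r$, so that $\sum_{r\le R}rp_r=S_R-R\bar p_{R+1}$. Taking $h=\log2$ in \eqref{eq:d} gives $I\ge S_R\log2-(S_R-R\bar p_{R+1})/\gamma$. With $c=1-\gamma\log2\in(0,1)$ and $S'_R=S_R+\gamma I/c$, this reads
\[
S'_{R+1}-S'_R=\bar p_{R+1}\le cS'_R/R.
\]
Hence $S'_R=O(R^c)$ and $\bar p_R=O(R^{c-1})$.

Let $\mathcal S(p)$ be the growth scheme with rates
\[
w(s,r)=w_r=\gamma\bar p_{r+1}/p_r
\]
on the support of $p$. For a typical block of current size $i$, the next jump, at rate $w_i$, competes with the end of the age $\zeta$, at rate $\gamma$. The jump comes first with probability $w_i/(w_i+\gamma)=\bar p_{i+1}/\bar p_i$. So the size at time $t$ is finite and has law exactly $p$.

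Suppose the size is $r$. Write the arrival times as $tv_1<\cdots<tv_r$, and put $v_{r+1}=1$ and $G_i=\log(v_{i+1}/v_i)$. The minimum of two independent exponential variables is independent of which one attains it. Therefore, given $r$,
\begin{equation}\label{eq:spacings}
G_1,\ldots,G_r\text{ are independent exponentials with rates }b_i=w_i+\gamma=\gamma\bar p_i/p_i.
\end{equation}
For the order statistics of $r$ uniform variables, the same holds with rate $i$ in place of $b_i$ \citep{renyi}. The log-likelihood ratio between the two laws is
\begin{equation}\label{eq:xi}
\xi=\sum_{i\le r}\Big\{\log\frac{b_i}i-(b_i-i)G_i\Big\},\qquad E(\xi\mid r)=\sum_{i\le r}d(1,i/b_i).
\end{equation}
Its negative part has conditional mean at most one. Averaging over $r\sim p$ shows that $\xi$ is integrable, with
\begin{equation}\label{eq:mean}
E\xi=\sum_i\bar p_i\,d(1,i/b_i)=I.
\end{equation}

Define $\Pb_t^0$ by keeping the block sizes at time $t$ and redrawing all arrival times uniformly. This leaves the law of the background unchanged. Thus $\Lambda_t$ is a sum of a Poisson$(t^\gamma)$ number of independent copies of $\xi$, so $E|\Lambda_t|=O(t^\gamma)$ and $\Lambda_t/t^\gamma\toP I$. Lemma \ref{lem:AB}, with $D(t)=0$, gives (A) and (B). Lemma \ref{lem:transfer} gives, for every $Q$,
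\[
t^{-\gamma}\max_{n\le N(t)}\Delta_n(Q)\le I+o_p(1).
\]
To evaluate this at $T_n$, fix $\delta>0$ and put $t_j=(1+\delta)^jn$. Choose $j_0$ so that, for large $n$, with probability at least $1-\delta$ we have $T_n\in(t_{j-1},t_j]$ for some $|j|\le j_0$. Applying the last display at these finitely many times gives
\[
\Delta_n(Q)\le(I+\delta)(1+\delta)^\gamma T_n^\gamma
\]
with probability at least $1-\delta-o(1)$. Since $K_n/T_n^\gamma\toP1$ and $\delta$ is arbitrary, the proof is complete.\qed

\subsection{Proof of Theorem \ref{thm:sibuya}, point 2}

Choose a nondecreasing integer-valued function $k(t)\ge2$ with
\begin{equation}\label{eq:k}
\frac{k(t)^\alpha}{\log t\log\log t}\to\infty,\qquad k(t)=O\{(\log t)^{2/\alpha}\},\qquad k(2n)^{1-\alpha}=o(\omega_n\rho_n).
\end{equation}
It suffices to let the first ratio diverge slowly enough. Use the growth scheme with
\[
w(s,r)=\begin{cases}\gamma(r-\alpha)/\alpha&\text{if }r<k(s),\\ r-\gamma&\text{if }r\ge k(s).\end{cases}
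\]
By \eqref{eq:sibuya}, these are the rates of $\mathcal S(q_\alpha)$ and $\mathcal S(q_\gamma)$ respectively; the definition of $\mathcal S(p)$ and the computation of its size law did not use $I<\infty$. All rates are at most $c_1r$, where $c_1=\max(1,\gamma/\alpha)$, so blocks stay finite.

\emph{The likelihood ratio.} The law of $\mathcal S(q_\gamma)$ on $[0,t]$ is uniform, because $b_i=i$ in \eqref{eq:spacings}. Take it as $\Pb^0_t$. Let $Z(a)$ be the size of a typical block at logarithmic age $a$. Its log-likelihood ratio is
\[
\xi=\sum_{r<\min\{Z(\zeta),k(s)\}}\log\frac{w(s,r)}{r-\gamma}-\int_0^\zeta\{w(s,Z(a))-Z(a)+\gamma\}\mathbf 1\{Z(a)<k(s)\}\,da.
\]
The ratios $w(s,r)/(r-\gamma)$ are bounded away from zero and infinity. So $|\xi|$ is at most a constant times the sum of the number of jumps from sizes below $k(s)$ and its compensator. These two terms have the same mean. Below $k(s)$ the block grows as in $\mathcal S(q_\alpha)$, and $k(s)\le k(t)$, so this mean is at most $\sum_{r\le k(t)}\bar q_\alpha(r)$. Therefore
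\[
E|\Lambda_t|=O\{t^\gamma k(t)^{1-\alpha}\}.
\]
Lemma \ref{lem:transfer} applies, and $T_n\le2n$ eventually. Using its point 2 at $t=2n$, Markov's inequality and \eqref{eq:k}, we get
\begin{equation}\label{eq:upper}
\Delta_n(Q)^+=O_p\{n^\gamma k(2n)^{1-\alpha}\}=o_p(n^\gamma\omega_n\rho_n).
\end{equation}

\emph{Assumptions (A) and (B).} Couple $Z$ with a chain $Z'$ that has the rates of $\mathcal S(q_\alpha)$ and is independent of $\zeta$, so that the two agree until they reach $k(s)$. Then $Z'(\zeta)\sim q_\alpha$, and
\[
D(t)\le E\big[\log\{1+Z(\zeta)\}+\log\{1+Z'(\zeta)\};\ Z(\zeta)\ne Z'(\zeta)\big].
\]
A birth chain with rates at most $c_1r$, run from size $j$ for a time $a$, has mean at most $je^{c_1a}$. By Jensen's inequality, the logarithm of one plus its size has mean at most $\log(2j)+c_1a$. Hence the event $s<\sqrt t$ contributes at most
\[
2E\big(\log2+c_1\zeta;\ \zeta>\tfrac12\log t\big)=O(t^{-\gamma/2}\log t).
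\]
Put $j=k(\sqrt t)$, and let $\tau$ be the logarithmic age at which $Z'$ reaches $j$. If $s\ge\sqrt t$, the two chains agree up to $\tau$. By the lack of memory of $\zeta$, this event contributes at most
\[
2E\{\log(2j)+c_1(\zeta-\tau);\ \zeta\ge\tau\}=2\bar q_\alpha(j)\{\log(2j)+c_1/\gamma\}=O(j^{-\alpha}\log j).
\]
By \eqref{eq:k} this is $o(1/\log t)$. Lemma \ref{lem:AB} gives (A) with $\ell=1$ and (B) with $p=q_\alpha$. The result now follows from \eqref{eq:upper}.\qed

\section{Proofs of Theorems \ref{thm:rigidity} and \ref{thm:shuffle}}\label{app:backward}

Both proofs use a counterpart of \eqref{eq:master} in which observations are removed one at a time. For $1\le m<n$ and a finitely supported real sequence $h$, let
\[
L_{m,n}(h)=\sum_r\Big\{h_r(\bar M_{r,n}-\bar M_{r,m})-(e^{h_r}-1)\sum_{t=m+1}^n\frac{rM_{r,t}}t\Big\}.
\]
This is a function of $\Pi_n$.

\begin{lemma}\label{lem:backward}
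If $\Pi_n$ is exchangeable, then $E\exp L_{m,n}(h)\le1$.
\end{lemma}

\begin{proof}
Let $J_t$ be the size of the block of $\Pi_t$ containing $t$, and let $\mathcal G_t$ be generated by the spectra at times $t,\ldots,n$. These spectra are invariant under permutations of $[t]$, so $\Pb(J_t=r\mid\mathcal G_t)=rM_{r,t}/t$. Put $x_t=\sum_r(e^{h_r}-1)rM_{r,t}/t$. Then
\[
\exp L_{m,n}(h)=\prod_{t=m+1}^n\exp(h_{J_t}-x_t).
\]
The factor with index $t$ is $\mathcal G_{t-1}$-measurable, and its mean given $\mathcal G_t$ is $(1+x_t)e^{-x_t}\le1$. Condition successively on $\mathcal G_{m+1},\ldots,\mathcal G_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigidity}]
Fix $r\ge1$ and $u\in(0,1)$. Put $m=\lfloor un\rfloor$ and
\[
A_n=\bar M_{r,n}-\bar M_{r,m},\qquad B_n=\sum_{t=m+1}^n\frac{rM_{r,t}}t\le rK_n\log\frac nm.
\]
By Lemma \ref{lem:backward}, $P_n^0\exp L_{m,n}(h)$ has total mass at most one. Markov's inequality under $P$ gives
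\[
L_{m,n}(h)\le\log\frac{P(\Pi_n)}{P^0_n(\Pi_n)}+O_p(1).
\]
Let $h_r=c$ and let all other coordinates vanish. By \eqref{eq:close} with $\varepsilon=0$,
\[
c(A_n-B_n)\le(e^c-1-c)B_n+o_p(K_n).
\]
Taking $c$ arbitrarily small and of either sign, we obtain
\begin{equation}\label{eq:balance}
A_n-B_n=o_p(K_n).
\end{equation}

We prove by induction that $\bar M_{r,n}/K_n\toP\bar q_\gamma(r)$. This is trivial for $r=1$; suppose it holds for $r$. Substitute $M_{r,t}=\bar M_{r,t}-\bar M_{r+1,t}$ in \eqref{eq:balance}. Lemma \ref{lem:riemann} and \eqref{eq:sibuya} give
\[
\frac1{K_n}\sum_{t=m+1}^n\frac{\bar M_{r+1,t}}t\toP\bar q_\gamma(r)(1-u^\gamma)\Big(\frac1\gamma-\frac1r\Big)=\bar q_\gamma(r+1)\frac{1-u^\gamma}\gamma.
\]
Set $f(u)=(1-u^\gamma)/\{\gamma\log(1/u)\}$. Since $\bar M_{r+1,t}$ is nondecreasing in $t$ and $K_m/K_n\toP u^\gamma$,
\[
\frac{\bar M_{r+1,n}}{K_n}\ge f(u)\bar q_\gamma(r+1)-o_p(1),\qquad
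\frac{\bar M_{r+1,m}}{K_m}\le u^{-\gamma}f(u)\bar q_\gamma(r+1)+o_p(1).
\]
As $n$ varies, $m$ takes every large integer value. Also $f(u)\to1$ as $u\uparrow1$. This completes the induction and proves the first assertion.

For the second, take the sequence from point 3 of Theorem \ref{thm:main} with $p=p^a$ as in \eqref{eq:pa}. Its law $P$ is a prediction rule, so that point and Lemma \ref{lem:ep} give
\[
\frac1{K_n}\log\frac{P(\Pi_n)}{Q_\gamma(\Pi_n)}=\frac{\Delta_n(P)-\Delta_n(Q_\gamma)}{K_n}
\le d\Big(1,\frac a\gamma\Big)+a\log\frac a\gamma+(1-a)\log\frac{1-a}{1-\gamma}+o_p(1).
\]
The constant is below $\varepsilon$ when $a$ is close to $\gamma$. By \eqref{eq:sign}, $\alpha^*-\gamma$ has the sign of $a-\gamma$, which we are free to choose.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shuffle}]
\emph{Upper bound.} Fix a finitely supported $h$ and $u\in(0,1)$, and put $m=\lfloor un\rfloor$. On $F_n(\delta)$,
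\[
\frac{L_{m,n}(h)}{K_n}\ge(1-u^\gamma)\sum_r\Big\{h_r\bar p_r-(e^{h_r}-1)\frac{rp_r}\gamma\Big\}-c\delta-o(1),
\]
where $c$ depends only on $h$ and $u$, and the last term is deterministic. The shuffled partition is exchangeable. By Lemma \ref{lem:backward} and Markov's inequality, the right-hand side is a lower bound for $-K_n^{-1}\log\Pb\{F_n(\delta)\}$. Let $n\to\infty$, then $\delta\downarrow0$, and take the supremum over $u$ and $h$. By \eqref{eq:d}, this supremum is $I(\gamma,p)$.

\emph{Lower bound.} We may assume $I=I(\gamma,p)<\infty$. Generate the shuffle by giving the observations independent uniform times in $[0,1]$. Fix $\delta>0$ and $R$ with $\bar p_{R+1}<\delta$. Define a second law $\tilde\Pb$ by giving the blocks of size $r\le R$ with $p_r>0$ independent ordered times distributed as in \eqref{eq:spacings}. All other blocks keep their uniform times. By \eqref{eq:xi}, \eqref{eq:mean} and the law of large numbers, in $\tilde\Pb$-probability,
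\begin{equation}\label{eq:cost}
\frac1{K_n}\log\frac{d\tilde\Pb}{d\Pb}\to\sum_{r\le R,\ p_r>0}p_r\sum_{i\le r}d(1,i/b_i)\le I.
\end{equation}

A typical block of $\mathcal S(p)$ at time $1$ has at least $k$ elements in $[0,v]$ with probability $\bar p_kv^\gamma$. Final sizes above $R$ account for at most $\bar p_{R+1}$ of this probability, and the corpus has $\{\bar p_{R+1}+o(1)\}K_n$ unmodified blocks. Apply the Glivenko--Cantelli theorem to the $k$th arrival times of the modified blocks of size $r$, for the finitely many pairs $k\le r\le R$. Under $\tilde\Pb$, the fraction of all blocks having at least $k$ elements in $[0,v]$ is then within $\bar p_{R+1}+o_p(1)$ of $\bar p_kv^\gamma$, uniformly in $k$ and $v$.

At most $RK_n=o(n)$ times were modified. So the $t$th smallest time is $t/n+o_p(1)$, uniformly in $t$. It follows that $\tilde\Pb\{F_n(\delta)\}\to1$. Together with \eqref{eq:cost}, this gives $\Pb\{F_n(\delta)\}\ge\{1-o(1)\}e^{-(I+\eta)K_n}$ for every $\eta>0$, as required.
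\end{proof}

\end{document}
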